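# Optimal Nussbaum Functions and Sharp Peaking Bounds for Exponential Adaptive Backstepping under Unknown Time-Varying Control Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nussbaum-gain controllers can have very large transients. We determine how far a better Nussbaum function can reduce them in the exponential adaptive backstepping scheme of Ye, Wu, Zhao and Song. The control gain has an unknown sign, and its magnitude varies between $\underline b$ and $\rho\underline b$. We study the worst-case peak of the squared, exponentially scaled backstepping error. The peak and its initial value $v$ are measured in units of $2\underline b$, and the worst case includes the choice of $\underline b$ above a fixed positive level. The answers are the same for every plant in the strict-feedback class considered. If $\rho>1$ is known, the least amplification as $v\to\infty$ is exactly $1+(\rho+\sqrt{\rho^2-1})^2$. If $\rho$ is unknown, the least growth exponent of the peak in $\rho$ is exactly five, and two-valued gains with six pulses already force it. We also find the exact trade-off between this exponent and the exponent in $v$. Explicit Nussbaum functions attain these limits. The limits are specific to the scheme's Nussbaum argument: a different argument gives an error bound independent of $\rho$.

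## I. Introduction

Nussbaum [2] showed that smooth adaptive stabilization does not require knowledge of the control direction. In the form given by Willems and Byrnes [3], the feedback is multiplied by an oscillating function $\mathcal N(\xi)$, and $\xi$ integrates a squared error. The error grows while the sign of $\mathcal N$ is wrong, and a later, larger lobe of the right sign removes it.

A varying gain magnitude makes this harder, since it can strengthen the wrong lobes and weaken the right ones. The scaling-invariant functions of Logemann and Owens [4] withstand such weighting. Chen [5] showed that not every Nussbaum function does, and introduced an enhanced class for time-varying coefficients. Ye, Wu, Zhao and Song [1] combined that class with exponential scaling and the congelation of variables method [6]. They obtained exponential regulation of parameter-varying strict-feedback systems. Their simulations show peaking, and they raise its reduction as an open problem [1, Sec. V].

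One response to peaking is to reshape $\mathcal N$, for example by saturating its amplitude [7]. Another is to change the mechanism, as in switching control [8], nonlinear PI control [9], funnel control [10] and extremum seeking [11]. To our knowledge, the best transient obtainable by the first route under a time-varying gain has not been determined. The conditions in [4], [5] give boundedness but do not identify a best function. The exact minimax result in [12] concerns a scalar discrete-time problem.

This paper optimizes over all Nussbaum functions in the scheme of [1]. Let $\rho$ bound the ratio of the largest to the smallest gain magnitude. Let $\Pi(v,\rho)$ be the normalized worst-case squared error from initial level $v$ (Definition 1). There are three contributions.

- For known $\rho>1$, the least value of $\limsup_{v\to\infty}\Pi(v,\rho)/v$ is $1+q^2$, where $q=\rho+\sqrt{\rho^2-1}$. The function $q^\xi\sin\pi\xi$ attains it.
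- For unknown $\rho$, no function gives $\Pi(v,\rho)=O(\rho^\beta)$ for every fixed $v$ with $\beta<5$. The function $4^\xi e^{2^\xi}\sin\pi\xi$ gives $\Pi\le C(\rho v^2+\rho^5)$. Lowering the exponent of $v$ to $c\in(1,2)$ raises the best exponent of $\rho$ to exactly $1+c^2/(c-1)$. For the function simulated in [1], the peak outgrows every power of $\rho$ once $v$ is large enough.
- With the same backstepping design and an argument of nonlinear PI type, $\Pi\le v+O(v^{3/4})$ uniformly in $\rho$.

Section II states the problem, and Section III explains the mechanism on an integrator. Section IV contains the theorems and their proofs. Section V evaluates the bounds for the data of [1], and Section VI concludes.

*Notations:* $\underline x_i=[x_1,\dots,x_i]^\top$ and $f^\pm=\max\{\pm f,0\}$. The Euclidean, Frobenius and induced norms are $|\cdot|$, $|\cdot|_F$ and $\|\cdot\|$. The constant $C$ may change from line to line. We write $f\asymp g$ if $f/g$ lies between two positive constants.

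## II. Preliminaries

### A. System Description & Assumptions

Consider

$$
\begin{aligned}
\dot x_i&=x_{i+1}+\phi_i(\underline x_i)^\top\theta(t),\qquad 1\le i<n,\\
\dot x_n&=b(t)u+\phi_n(x)^\top\theta(t),
\end{aligned}\tag{1}
$$

with smooth regressors satisfying $\phi_i(0)=0$.

**Assumption 1.** The vector $\theta$ is piecewise continuous, and $|\theta(t)-\theta^*|\le\delta$ for an unknown $\theta^*$ and a known $\delta>0$.

**Assumption 2.** The gain $b$ is piecewise continuous and has a constant unknown sign $\sigma$. It satisfies $\underline b\le|b(t)|\le\rho\underline b$ for some $\rho\ge1$ and an unknown $\underline b>0$.

Fix a rate $\lambda>0$ and put $\mu=e^{\lambda t}$. The design of [1, Theorem 2] uses the errors

$$
z_i=x_i-\alpha_{i-1}(\underline x_{i-1},\hat\theta,\mu),\qquad s=\mu z,\qquad \alpha_0=0,
$$

and the regressors $w_i=\phi_i-\sum_{j<i}(\partial\alpha_{i-1}/\partial x_j)\phi_j$. With $\Gamma\succ0$, the controller is

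$$
\dot{\hat\theta}=\Gamma\sum_{i=1}^n\mu w_is_i,\tag{2}
$$

$$
u=\mathcal N(\xi)\kappa z_n,\qquad \dot\xi=\kappa s_n^2,\qquad \xi(0)=0.\tag{3}
$$

We need only three properties of the construction in [1, Sec. IV]. They hold for some $\kappa_0>0$, and our results apply to any design that has them.

- **(P1)** Each $\alpha_i$ is smooth and vanishes at $\underline x_i=0$. Moreover $w_i=W_i^\top\underline z_i$, with $W_i(\underline x_i,\hat\theta,\mu)$ smooth.
- **(P2)** The function $\kappa(x,\hat\theta,\mu)$ is smooth, and $\kappa\ge\kappa_0(1+|W_n|_F^2)$.
- **(P3)** Let $V=\frac12|s|^2+\frac12(\theta^*-\hat\theta)^\top\Gamma^{-1}(\theta^*-\hat\theta)$. Under (2) and any input $u=g(t)\kappa z_n$,

$$
\dot V\le-\kappa_0|s|^2+(b(t)g(t)+1)\kappa s_n^2 .
$$

The best constant $N$ in an estimate $|z(t)|\le Ne^{-\lambda t}$ is $\sup_t|s(t)|$, so this is the quantity we study. Fix the plant, $\theta(\cdot)$, the design, $\hat\theta(0)$ and a number $b_0>0$. No controller below uses $b_0$. Constants may depend on all these data.

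**Definition 1.** For $v,\rho\ge1$, the *peak function* is

$$
\Pi(v,\rho)=\sup\frac{|s(t)|^2}{2\underline b}.
$$

The supremum is over all $\underline b\ge b_0$, all gains satisfying Assumption 2, all $x(0)$ with $|s(0)|^2\le2\underline bv$, and all times at which the solution exists.

The function $\Pi_j\le\Pi$ is defined in the same way, using only gains with $|b|\in\{\underline b,\rho\underline b\}$ that take the larger value on at most $j$ intervals. These intervals are called *pulses*.

*Objective:* Choose $\mathcal N$ to make $\Pi$ as small as possible.

### B. Nussbaum Functions & Corresponding Lemma

**Definition 2.** A locally Lipschitz $\mathcal N:[0,\infty)\to\mathbb R$ is a *Nussbaum function* if $I(\xi)=\int_0^\xi\mathcal N$ is unbounded above and below. A smooth one is *enhanced* [1], [5] if, for both choices of sign,

$$
\lim_{\xi\to\infty}\frac1\xi\int_0^\xi\mathcal N^\pm=\infty,\qquad
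\limsup_{\xi\to\infty}\frac{\int_0^\xi\mathcal N^\pm}{\int_0^\xi\mathcal N^\mp}=\infty .
$$

The usual definition asks that $I(\xi)/\xi$ be unbounded in both directions. Ours is wider, so the lower bounds also cover functions of bounded amplitude. The optimal functions below satisfy the usual definition. A different value of $\xi(0)$ only shifts $\mathcal N$.

A general Nussbaum function need not have regular lobes. The next lemma provides a substitute.

**Lemma 1.** *For every Nussbaum function there are points $0\le\xi_0<\xi_1<\cdots$ and numbers $1<r_1<r_2<\cdots\to\infty$ such that, for $k\ge1$:*

1. *the increments $I(\xi_k)-I(\xi_{k-1})$ alternate in sign and have magnitude $r_k$;*
2. *$I([0,\xi_k])$ is the interval with endpoints $I(\xi_{k-1})$ and $I(\xi_k)$.*

*Proof:* Choose $L$ so that $\max I-\min I>1$ on $[0,L]$. Pick a minimizer and a maximizer there, and let $\xi_0$ be the earlier one. By symmetry, suppose it is the minimizer.

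For odd $k$, set $\eta_k=\inf\{\xi>\xi_{k-1}:I(\xi)<I(\xi_{k-1})\}$, and let $\xi_k$ maximize $I$ on $[\xi_{k-1},\eta_k]$. For even $k$, reverse the inequality on $I$ and minimize. Each $\eta_k$ is finite.

Since $\eta_1\ge L$, we have $r_1>1$ and $I([0,\eta_1])=[I(\xi_0),I(\xi_1)]$. Suppose $I([0,\eta_k])$ has endpoints $I(\xi_{k-1})$ and $I(\xi_k)$. At $\eta_k$, the function $I$ leaves this interval through $I(\xi_{k-1})$. Hence $\xi_{k+1}>\eta_k$ and $r_{k+1}>r_k$, and the same description holds for $k+1$.

Continuity of $I$ and $r_k>1$ force $\xi_k\to\infty$. Since $I$ is unbounded, $r_k\to\infty$. ∎

We call $[\xi_{k-1},\xi_k]$ the $k$th *sweep*.

## III. The Basic Ideas

### A. An exact balance for the integrator

For $\dot x=b(t)u$, with $s=e^{\lambda t}x$ and constant $\kappa$, the controller (3) gives

$$
\frac{d}{d\xi}\frac{s^2}{2}=b\,\mathcal N(\xi)+\frac\lambda\kappa .\tag{4}
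$$

Let $p:[0,L]\to\mathbb R$ be a step function of constant sign with $1\le|p|\le\rho$, and define

$$
E(\xi)=v+\int_0^\xi p(\tau)\mathcal N(\tau)\,d\tau.\tag{5}
$$

Call $p$ *feasible* if $E>0$ on $[0,L]$. For such $p$, take $x(0)=\sqrt{2v}$ and $b=p(\xi)$. Then (4) gives $s^2/2\ge E(\xi)$, so $\dot\xi$ is bounded away from zero and $\xi$ reaches $L$. At that moment $s^2/2\ge E(L)$.

### B. Where the exponent five comes from

This subsection is motivation only. A pulse placed on a destabilizing sweep $k$ raises $E$ to about $\rho r_k$. If $\rho\ge r_{k+1}/r_k$, the next sweep cannot remove this amount. A second pulse then raises $E$ to about $\rho r_{k+2}$.

To handle every $\rho$, the ratios $r_{k+1}/r_k$ must therefore be unbounded. Slow growth lets many sweeps fail, while fast growth makes a single failure expensive. For $r_k=\exp(c^k)$ and $\rho=r_{k+1}/r_k$,

$$
\rho r_{k+2}=\rho^{\,1+c^2/(c-1)},
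$$

and the exponent has its minimum $5$ at $c=2$.

**Remark 1.** Minimizing $c^2/(c-1)$ is the doubling principle of linear search [13], [14], which appears here in the logarithms of the sweep sizes. Weighting the two signs of $\mathcal N$ differently is the idea behind [4], [5]. The proofs below must also handle arbitrary $\mathcal N$, a bounded number of pulses, and the nonlinear closed loop.

## IV. Main Results

We first show that every plant (1) reproduces the balance (5).

**Lemma 2.** *Let $p$ be feasible, and take $x(0)=[0,\dots,0,\sqrt{2\underline bv}]^\top$. For all large $\underline b$ there is a step function $b(t)$, taking the successive values of $\underline bp$, under which $\xi$ reaches $L$ at some time $T$. As $\underline b\to\infty$,*

$$
T\to0,\qquad \frac{s_n(T)^2}{2\underline b}\to E(L),\qquad \frac{x_n(T)^2}{2\underline b}\to E(L).
$$

*In particular, $\Pi(v,\rho)\ge E(L)$.*

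*Proof:* By (P1), $s(0)=x(0)$. Solve the closed loop with $b=\underline bp(\xi)$, one step of $p$ at a time. While $s_n\ne0$, the variable $\xi$ increases strictly. This defines a step function of time, and by uniqueness the trajectory is the response to that function.

Put $H=(1+2\|\Gamma\|/\kappa_0)L$. Let $[0,T)$ be the maximal interval on which the solution exists and satisfies

$$
\begin{gathered}
t<1,\qquad \xi<L,\qquad |\underline x_{n-1}|<1,\qquad |\hat\theta-\hat\theta(0)|<H+1,\\
\tfrac12\min E<\frac{s_n^2}{2\underline b}<2\max E .
\end{gathered}\tag{6}
$$

The state is bounded there. So the solution extends to $T$, where one of these inequalities becomes an equality.

In the rest of the proof $\underline b$ is large and $C$ is independent of it. The $\alpha_i$, their first partial derivatives, and $s_i,w_i$ for $i<n$ do not depend on $x_n$. By (6) they are bounded by $C$, whereas $|s_n|\asymp\sqrt{\underline b}$. Hence $|s|\le2|s_n|$ and $|x_n|\le2|s_n|$. By (P1) and (P2),

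$$
|\mu w_n|=|W_n^\top s|\le2\kappa|s_n|/\kappa_0 .\tag{7}
$$

Since $\dot\xi\ge\kappa_0\underline b\min E$, we have $T\le C/\underline b$. Since $|\dot{\underline x}_{n-1}|\le C\sqrt{\underline b}$, it follows that $|\underline x_{n-1}|\le C/\sqrt{\underline b}$. From (2) and (7),

$$
|\dot{\hat\theta}|\le C+\frac{2\|\Gamma\|}{\kappa_0}\dot\xi\le\Big(1+\frac{2\|\Gamma\|}{\kappa_0}\Big)\dot\xi ,
$$

so $|\hat\theta-\hat\theta(0)|\le H$. Finally,

$$
\begin{aligned}
\dot s_n-b\mathcal N(\xi)\kappa s_n={}&\lambda s_n+\mu w_n^\top\theta-\mu\sum_{j<n}\frac{\partial\alpha_{n-1}}{\partial x_j}x_{j+1}\\
&-\mu\frac{\partial\alpha_{n-1}}{\partial\hat\theta}\dot{\hat\theta}-\lambda\mu^2\frac{\partial\alpha_{n-1}}{\partial\mu}.
\end{aligned}
$$

Every term on the right has magnitude at most $C\kappa s_n^2=C\dot\xi$. Multiplying by $s_n/\underline b$ and integrating gives

$$
\Big|\frac{s_n^2}{2\underline b}-E(\xi)\Big|\le\frac{C}{\sqrt{\underline b}} .
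$$

Thus the only equality possible in (6) is $\xi(T)=L$. The stated limits follow, using $x_n=s_n/\mu+\alpha_{n-1}$. ∎

The next lemma supplies the lower bounds. Write $A_k=r_k+r_{k-2}+\cdots$, summed over positive indices, and $A_0=0$. A *chain* for $\rho$ is a list $k_1<\dots<k_j$ of positive indices of one parity such that

$$
k_1\le2,\qquad r_{k_{i+1}-1}\le\rho\,r_{k_i}\quad(1\le i<j).
$$

**Lemma 3.** *For any sweeps with the properties in Lemma 1:*

*(a) If $k\ge2$ and $v>r_{k-1}$, then $\Pi(v,1)\ge r_k$.*

*(b) If $v>r_1$ and $k_1,\dots,k_j$ is a chain for $\rho$, then $\Pi_j(v,\rho)\ge\rho r_{k_j}$.*

*(c) If $v>r_1+\max_{1\le i\le k}(A_i-\rho A_{i-1})$, then $\Pi(v,\rho)\ge v-r_1+\rho A_{k+1}-A_k$.*

*Proof:* We construct feasible functions $p$ and apply Lemma 2. Two facts follow from Lemma 1. If $p$ is constant on a sweep, then $E$ stays between its values at the ends of that sweep. On any subinterval of $[0,\xi_i]$ where $|p|=1$, $E$ changes by at most $r_i$.

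(a) Take $p=\pm1$, with the sign for which sweep $k$ raises $E$. Before that sweep $E\ge v-r_{k-1}>0$, and the sweep adds $r_k$.

(b) Choose the sign for which the sweeps of the chain raise $E$. Set $|p|=\rho$ on them and $|p|=1$ elsewhere. Before the first pulse, $E\ge v-r_1>0$. If $E$ is positive at the start of sweep $k_i$, it exceeds $\rho r_{k_i}$ at the end. Before the next pulse it loses at most $r_{k_{i+1}-1}\le\rho r_{k_i}$, so it stays positive.

(c) Choose the sign for which sweep $k+1$ raises $E$. Set $|p|=\rho$ on all raising sweeps and $|p|=1$ elsewhere. On $[0,\xi_0]$ we have $E\ge v-r_1>0$. At the end of a lowering sweep $i\le k$, we have $E\ge v-r_1+\rho A_{i-1}-A_i>0$. Evaluating $E(\xi_{k+1})$ gives the claim. ∎

For upper bounds, let $V_\theta$ be the parameter term of $V(0)$. Integrating (P3) and using $\dot\xi\ge0$ gives

$$
0\le\frac{V(t)}{\underline b}\le v+\frac{V_\theta+\xi}{b_0}+\rho\int_0^{\xi}(\sigma\mathcal N)^+-\int_0^{\xi}(\sigma\mathcal N)^- .\tag{8}
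$$

If the right side is negative at some point, $\xi$ never reaches that point. Then $V$ is bounded and the solution is global. In particular, $\Pi$ is finite for every enhanced Nussbaum function.

**Lemma 4.** *Suppose $\mathcal N$ alternates in sign on the intervals $((k-1)\Delta,k\Delta)$, and $|\mathcal N|$ has integral $a_k$ on the $k$th one. Put $B_k=a_k+a_{k-2}+\cdots$, $B_0=0$ and $C_0=a_1+(V_\theta+\Delta)/b_0$. If there is a largest index $K$ with*

$$
B_K\le\rho B_{K-1}+v+C_0K,\tag{9}
$$

*then*

$$
\Pi(v,\rho)\le v+C_0(K+2)+\max_{1\le i\le K+1}(\rho B_i-B_{i-1}).\tag{10}
$$

*Proof:* Inequality (9) holds at index $1$, so $K\ge1$. On one of the lobes $k\in\{K+1,K+2\}$ we have $\sigma\mathcal N\le0$. At the end of that lobe, the right side of (8) is at most $v+C_0k+\rho B_{k-1}-B_k<0$. Hence $\xi(t)<k\Delta$ for all $t$.

On $[0,k\Delta]$, the sum of the last two terms in (8) is largest either at $0$ or at the end of a lobe $i\le K+1$ with $\sigma\mathcal N\ge0$. Its value at such an end is $\rho B_i-B_{i-1}$. This proves (10). ∎

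### A. Optimal peaking when the gain ratio is known

**Theorem 1.** *Consider (1)–(3) under Assumptions 1 and 2. Let $\rho>1$ and $q=\rho+\sqrt{\rho^2-1}$. Every Nussbaum function satisfies*

$$
\limsup_{v\to\infty}\frac{\Pi(v,\rho)}{v}\ge1+q^2 .
$$

*For $\mathcal N(\xi)=q^\xi\sin\pi\xi$, one has $\Pi(v,\rho)\le(1+q^2)v+O(\ln v)$ as $v\to\infty$.*

*Proof:* Since $1+q^2=2\rho q$, for every $h>\rho$ we have

$$
\frac{\rho h-1}{1-\rho/h}=q^2+\frac{\rho(h-q)^2}{h-\rho}.\tag{11}
$$

The sequence $A_k$ increases to infinity. Put $h=\limsup A_{k+1}/A_k\in[1,\infty]$. If $h=\infty$, Lemma 3(c) with $v=2r_1+A_k$ shows that $\Pi/v$ is unbounded. Otherwise,

$$
\max_{1\le i\le k}(A_i-\rho A_{i-1})\le\big((1-\rho/h)^++o(1)\big)A_k .
$$

So for any $\omega>(1-\rho/h)^+$, Lemma 3(c) applies with $v=\omega A_k$ for all large $k$. It gives

$$
\limsup_{v\to\infty}\frac{\Pi(v,\rho)}v\ge1+\frac{\rho h-1}{\omega}.
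$$

Let $\omega$ decrease to $(1-\rho/h)^+$. The bound tends to infinity if $h\le\rho$. If $h>\rho$, its limit is at least $1+q^2$ by (11).

For the stated function, $a_k=a_1q^{k-1}$, so $B_k=Bq^k+O(1)$ for some $B>0$. Because $q>\rho$, the index $K$ of Lemma 4 exists, and

$$
Bq^K(1-\rho/q)\le v+O(K).
$$

Thus $K=O(\ln v)$. The maximum in (10) is at most $Bq^K(\rho q-1)+O(1)$. By (11) with $h=q$, this is at most $q^2v+O(\ln v)$. ∎

### B. Optimal peaking when the gain ratio is unknown

In [1] the gain ranges over an unknown compact set, so one function must serve every $\rho$. Define

$$
\nu=\limsup_{v\to\infty}\frac{\ln\Pi(v,1)}{\ln v},\qquad
\beta=\sup_{v\ge1}\ \limsup_{\rho\to\infty}\frac{\ln\Pi(v,\rho)}{\ln\rho}.
$$

The exponent $\nu\ge1$ measures sensitivity to the initial error under constant gains. The exponent $\beta$ measures sensitivity to gain variation.

**Theorem 2.** *Consider (1)–(3) under Assumptions 1 and 2, with any Nussbaum function.*

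*(i) For every sufficiently large $v$,*

$$
\limsup_{\rho\to\infty}\frac{\ln\Pi_6(v,\rho)}{\ln\rho}\ge5 .
$$

*In particular, $\beta\ge5$.*

*(ii) If $1<\nu\le2$, then $\beta\ge1+\nu^2/(\nu-1)$. If $\nu=1$, then $\beta=\infty$.*

*(iii) If $\Pi(v,\rho)$ is finite for all $v$ and $\rho$, then $\Pi(v,1)/v$ is unbounded.*

*Conversely, for each $c\in(1,2]$ the enhanced Nussbaum function*

$$
\mathcal N_c(\xi)=c^{2\xi}\exp(c^\xi)\sin\pi\xi
$$

*satisfies*

$$
\Pi(v,\rho)\le C\rho\big(v^c+\rho^{c^2/(c-1)}\big)\qquad\text{for all }v,\rho\ge1 .\tag{12}
$$

*Its exponents are $\nu=c$ and $\beta=1+c^2/(c-1)$. In particular, $\mathcal N_2$ has $\beta=5$.*

*Proof:* Put $\ell_k=\ln r_k>0$ and $h=\limsup\ell_k/\ell_{k-1}\ge1$. Lemma 3(a) with $v=2r_{k-1}$ shows that $\nu\ge h$. Let $\mathcal K$ be an infinite set of indices along which $\ell_k/\ell_{k-1}\to h$, and fix $v>r_1$.

If $h=\infty$, take $\rho=r_{k-1}$ with $k\in\mathcal K$ large. One of $(1,k)$ and $(2,k)$ is a chain, so $\ln\Pi_2(v,\rho)/\ln\rho\to\infty$ along these ratios. This proves (i) and (ii) in that case. In Steps 1–3 we assume $h<\infty$. For every $h'>h$ there is then a constant $C$ such that

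$$
\ell_{l+1}\le h'\ell_l+C\qquad(l\ge1).\tag{13}
$$

*Step 1: Building a chain backwards.* Fix $\gamma>0$ and an integer $J\ge1$. For $k\in\mathcal K$, put $d=\ell_k/\gamma$, $\rho=e^d$ and $m_0=k$. As long as $m_i\ge3$, let $m_{i+1}$ be the least positive index with the parity of $k$ such that

$$
\ell_{m_{i+1}}\ge\ell_{m_i-1}-d .
$$

Then $m_{i+1}\le m_i$. If $m_i\le2$ for some $i\le J$, these indices in reverse order form a chain. Lemma 3(b) then gives

$$
\Pi_{J+1}(v,\rho)\ge\rho r_k=\rho^{1+\gamma}.\tag{14}
$$

Call $(\gamma,J)$ *successful* if this happens for infinitely many $k\in\mathcal K$.

Suppose $(\gamma,J)$ is not successful. Then $m_0,\dots,m_J\ge3$ for all large $k\in\mathcal K$, and minimality gives

$$
\ell_{m_{i+1}-2}<\ell_{m_i-1}-d\qquad(0\le i<J).\tag{15}
$$

Pass to a subsequence on which each $\ell_{m_i-1}/d$ has a limit $Z_i\in[0,\gamma]$. Here $Z_0=\gamma/h$. Combining (13) with (15), and letting $h'\downarrow h$, yields

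$$
Z_i\ge1+Z_{i+1}/h\qquad(0\le i<J).\tag{16}
$$

Iterating (16), we find that an unsuccessful pair satisfies

$$
\gamma\ge S_J(h):=h+1+h^{-1}+\dots+h^{2-J},\tag{17}
$$

where the sum has $J$ terms.

*Step 2: The trade-off.* By (14) and (17), $\beta\ge1+S_J(h)$ for every $J$. As $J\to\infty$, this gives $\beta=\infty$ if $h=1$, and $\beta\ge1+h^2/(h-1)$ otherwise. The latter expression decreases on $(1,2]$, and $h\le\nu$. This proves (ii).

*Step 3: Six pulses suffice.* Let $\gamma<4$, and suppose $(\gamma,5)$ is not successful.

On $[1,4/3]$ we have $S_5'(h)=1-h^{-2}-2h^{-3}-3h^{-4}<0$, and $S_5(4/3)=781/192>4$. So (17) forces $h>4/3$.

For $l+1\le k-1$, inequality (13) gives

$$
\ell_{l+1}-\ell_l\le(1-1/h')\ell_{k-1}+C .
$$

Now $\ell_{k-1}/d\to\gamma/h$, and $(1-1/h)\gamma/h\le\gamma/4<1$. Taking $h'$ close to $h$, all these gaps are smaller than $d$ for large $k\in\mathcal K$. Hence $m_{i+1}\le m_i-2$ for $i<5$. With (15), this gives

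$$
\ell_{m_{i+2}-1}\le\ell_{m_{i+1}-2}<\ell_{m_i-1}-d\qquad(0\le i\le3).
$$

Thus $Z_0\ge Z_2+1\ge Z_4+2$, and $Z_4\ge1$ by (16). It follows that $\gamma=hZ_0\ge3h>4$, a contradiction.

So (14) holds with $J=5$ along an unbounded sequence of ratios, for every $\gamma<4$. This proves (i).

*Step 4: No linear bound.* If $\Pi(v,1)\le Cv$ for all $v$, Lemma 3(a) gives $r_k\le2Cr_{k-1}$ for $k\ge2$. Then $1,3,\dots,2j-1$ is a chain for $\rho=2C$, for every $j$. Lemma 3(b) gives $\Pi(v,2C)=\infty$ for $v>r_1$. This proves (iii).

*Step 5: The optimal functions.* The lobe areas of $\mathcal N_c$ are

$$
a_k=c^{2k}e^{c^k}\int_0^1c^{-2\tau}e^{-c^k(1-c^{-\tau})}\sin\pi\tau\,d\tau .
$$

On $[0,1]$ we have $1-c^{-\tau}\asymp\tau$ and $\sin\pi\tau\le\pi\tau$. On $[0,\frac12]$ we have $\sin\pi\tau\ge2\tau$. The integral is therefore of order $c^{-2k}$, so $a_k\asymp B_k\asymp e^{c^k}$. This shows that $\mathcal N_c$ is enhanced and that the index $K$ of Lemma 4 exists.

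Put $X=e^{c^K}$. Since $K\le CX^{1/c}$, inequality (9) gives $X\le C(\rho X^{1/c}+v)$. Hence

$$
X\le C\max\{v,\rho^{c/(c-1)}\}.
$$

By (10), $\Pi\le v+C\rho X^c$, which proves (12). Thus $\nu\le c$ and $\beta\le1+c^2/(c-1)$, and (ii) forces equality in both. ∎

**Corollary 1.** *For the function $\mathcal N(\xi)=e^{\xi^2}\sin\xi$ used in [1], and each fixed $v>2e^{\pi^2}$,*

$$
\ln\Pi(v,\rho)=(1+o(1))\frac{(\ln\rho)^2}{4\pi^2}\qquad(\rho\to\infty).
$$

*Proof:* The lobe areas increase and exceed $1$, so the lobes serve as sweeps, with $r_k=a_k$. We have

$$
e^{\pi^2k^2-2\pi}\big(1-\cos(1/k)\big)\le a_k\le2e^{\pi^2k^2},
$$

where the lower estimate integrates over $[k\pi-1/k,k\pi]$. Hence $\ln a_k$ and $\ln B_k$ both equal $\pi^2k^2+O(\ln k)$, and their successive differences equal $2\pi^2k+O(\ln k)$.

The odd indices up to $(1-o(1))\ln\rho/(2\pi^2)$ therefore form a chain, and Lemma 3(b) gives the lower bound. Likewise (9) forces $K\le(1+o(1))\ln\rho/(2\pi^2)$, and (10) gives the upper bound. ∎

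**Remark 2.** For the error itself, the optimal exponent in $\rho$ is $5/2$. By Lemma 2, the peaks behind the lower bounds also occur in the physical state $x_n$, so they are not caused by the factor $e^{\lambda t}$. For a general plant they are realized with large $\underline b$ and with $|x(0)|^2=2\underline bv$. For the integrator, Section III-A gives the same lower bounds on $s$ with $\underline b=1$ and $x(0)=\sqrt{2v}$.

**Remark 3.** Step 4 shows that every enhanced function has unbounded ratios $r_k/r_{k-1}$. So even for $\dot x=\pm u$, no enhanced function in (3) gives $|x(t)|\le M|x(0)|e^{-\lambda t}$ with one constant $M$ for both signs and all initial states. The dependence on the initial state in [1, Theorem 2] is necessarily nonlinear.

**Remark 4.** Theorem 2 determines exponents and leaves factors $\rho^{o(1)}$ open. By (17), two, three and four pulses already force exponents of at least two, three and four. We do not know whether five pulses force the exponent five.

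### C. Removing the dependence on the gain ratio

The lower bounds rely on the fact that $\xi$ advances by a fixed amount across a wrong lobe, however much the error grows there. Nonlinear PI control [9] avoids this by adding a proportional term to the argument. We adapt that idea to the present design. Keep the $\alpha_i$, $\kappa$ and (2), and replace (3) by

$$
\begin{gathered}
u=y\sin(\sqrt y)\,\kappa z_n,\qquad
y=\big(1+|s|^2+\hat\theta^\top\Gamma^{-1}\hat\theta+\chi\big)^{1/2},\\
\dot\chi=2\kappa_0|s|^2,\qquad\chi(0)=0 .
\end{gathered}\tag{18}
$$

**Theorem 3.** *Under Assumptions 1 and 2, every solution of (1), (2), (18) is global, $\hat\theta$ and $\chi$ are bounded, and*

$$
|z(t)|\le(\sqrt Y+2\pi)^2e^{-\lambda t},
$$

*where $Y=\max\{\sqrt{1+2V(0)},\,D^2+2/\underline b\}$ and $D=1+|\Gamma^{-1/2}\theta^*|$. The peak function of this controller satisfies $\Pi(v,\rho)\le v+Cv^{3/4}$, with $C$ independent of $v$ and $\rho$.*

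*Proof:* Let $R=(1+2V+\chi)^{1/2}$. The triangle inequality gives $|R-y|\le D-1$, and (P3) gives

$$
R\dot R\le\big(b\,y\sin\sqrt y+1\big)\kappa s_n^2 .
$$

Choose $y_*$ with $\sqrt{y_*}\in[\sqrt Y,\sqrt Y+2\pi]$ and $\sin\sqrt{y_*}=-\sigma$. Whenever $y_*\le R\le y_*+1$, we have $|y-y_*|\le D$. Consequently

$$
|\sqrt y-\sqrt{y_*}|\le D/\sqrt{y_*}\le1,\qquad y\ge2/\underline b .
$$

It follows that $b\,y\sin\sqrt y\le-2\cos1<-1$, so $\dot R\le0$ in this band. Since $R(0)\le y_*$, we obtain $R(t)\le y_*$ throughout.

This bounds $s$, $\hat\theta$ and $\chi$, and gives the estimate for $z$. The solution is global because $x$ is a smooth function of $(s,\hat\theta,\mu)$.

For $\underline b\ge b_0$ we have $Y\le|s(0)|+C$. Hence $|s(t)|\le|s(0)|+C(1+|s(0)|^{1/2})$. Squaring and dividing by $2\underline b$ gives the bound on $\Pi$. ∎

**Remark 5.** Theorems 1 and 2 limit what the choice of $\mathcal N$ in (3) can achieve. Theorem 3 shows that they do not extend to all controllers. Our upper bounds concern the backstepping error, and we make no optimality claim for the input.

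## V. A Worked Example

The wing-rock simulation in [1] has $1.8\le|b(t)|\le2.2$, so $\rho=11/9$ and $q=(11+\sqrt{40})/9\approx1.925$. If this ratio is known, Theorem 1 shows that the least worst-case amplification of large initial errors is

$$
\sqrt{1+q^2}\approx2.17 .
$$

Compare this with the function $e^{\xi^2}\sin\xi$ used there. Its first two lobes satisfy

$$
a_1\le2e^{\pi^2}<4\times10^4,\qquad a_2>0.1\,|\sin6|\,e^{5.9^2}>3.6\times10^{13},
$$

where the second estimate integrates over $[5.9,6]$. By Lemma 3(a), the worst-case amplification $\sqrt{\Pi/v}$ at $v=4\times10^4$ exceeds $3\times10^4$, even with constant gains.

Under (18), the worst-case amplification tends to $1$ as $v\to\infty$, uniformly in $\rho$. All these figures are worst cases in the sense of Definition 1. They do not describe the particular trajectory plotted in [1].

## VI. Conclusion

For the scheme of [1] and the peak function of Definition 1, the benefit of redesigning the Nussbaum function has exact limits that do not depend on the plant. A known gain ratio $\rho>1$ permits an asymptotic amplification of $1+(\rho+\sqrt{\rho^2-1})^2$ in the squared error, and no less. An unknown ratio forces the growth exponent five, which a doubly exponential function attains. Improving on these limits requires changing the scheme, and (18) shows that a change of argument is enough. The corresponding limits for the control input, and for plants with several unknown time-varying gains, are not settled here.
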